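# How much does a robust mean estimator trim? A transition at $n\asymp d^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Many efficient robust mean estimators reweight the sample to minimize the operator norm of its covariance, with permission to delete an $\epsilon$ fraction of the mass. We ask how much of this budget is spent on clean Gaussian data, and what it costs in accuracy.

For $n$ spherical Gaussian samples in $\mathbb R^d$ and any fixed $\epsilon\in(0,1)$, the answer is governed by $n/d^2$. When $d\ll n\ll d^2$, the program deletes essentially nothing. When $n\gg d^2$, it deletes as much as it may. In between, the weights follow a clipped Gaussian law. We give the optimal value and this law through a two-variable min-max formula.

After an arbitrarily small inverse-polynomial tie-breaking term is added, every stationary point is asymptotically optimal, even beyond the worst-case threshold $\epsilon=1/3$. We find its estimation error with the exact constant: the efficiency passes from $1$ to $1-\epsilon$ across the transition.

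## 1 Introduction and main results

We study what a robust estimator does when there are no outliers. Its user fixes a budget $\epsilon$ in advance and pays for it whether or not the data are corrupted. The classical measure of this price is the *Gaussian efficiency*: the squared error of the sample mean $\bar X$ divided by that of the estimator, on a clean Gaussian sample. We compute it for the following estimator.

**Example 1.1 (Minimum covariance norm).** Given $X_1,\dots,X_n\in\mathbb R^d$, put $L=1/(1-\epsilon)$ and $\Delta_{n,\epsilon}=\{q:\sum_iq_i=1,\ 0\le q_i\le L/n\}$. Let $\mu_q$ and $\Sigma_q$ be the mean and covariance under the weights $q$. Solve
$$\min_{q\in\Delta_{n,\epsilon}}\|\Sigma_q\| \tag{1}$$
and output $\mu_q$.

Problem (1) is not convex. Zhu, Jiao and Steinhardt (2020) proved that its stationary points are within a factor $(1-\epsilon)^2/(1-3\epsilon)^2$ of optimal for $\epsilon<1/3$, and can be arbitrarily bad for larger $\epsilon$. Cheng et al. (2020), Dalalyan and Minasyan (2022), and Oliveira, Rico and Thompson (2026) analyze the same program or iterations for it.

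For spherical Gaussian data, these works give error bounds of order at best $\sqrt{d/n}+\epsilon\sqrt{\log(1/\epsilon)}$. Here $\epsilon$ is the budget, so for a fixed budget the bounds do not imply consistency, even without outliers.

One might expect (1) to use its whole budget. For $d=1$ the objective is concave, so it is minimized at a vertex of $\Delta_{n,\epsilon}$, which discards $\epsilon n$ points. In high dimension this expectation fails until the sample size is quadratic in $d$.

**Theorem 1.1 (Informal).** *Fix $\epsilon\in(0,1)$, let $X_i\sim N(0,I_d)$ with $d\to\infty$, and put $b=\sqrt{2n}/d$. With $\Psi$, $t_b$ and $\chi$ as defined below, the solutions of (1) behave as follows.*

| Sample size | Optimal value minus 1 | Law of the weights $nq_i$ | Efficiency |
|---|---|---|---|
| $d\ll n\ll d^2$ | $2\sqrt{d/n}$ | point mass at $1$ | $1$ |
| $n\asymp d^2$ | $\Psi(b)\sqrt{d/n}$ | Gaussian clipped to $[0,L]$ | $t_b^{-2}\in(1-\epsilon,1)$ |
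| $n\gg d^2$ | $-\chi(\sqrt L)\sqrt{2/d}$ | supported on $\{0,L\}$ | $1-\epsilon$ |

The value and the weights are established for (1) itself (Theorem 2.1). The efficiency is established for all stationary points of $\|\Sigma_q\|+\rho\|q\|^2$, where $\rho$ may be any inverse polynomial in $n$, provided $d$ and $n/d$ exceed a power of $\log n$ (Theorem 3.1). For $n\asymp d$ we prove that global minimizers have efficiency $1$ without the extra term (Theorem 2.2).

Thus, for $n\ll d^2$, the worst-case guarantees of (1) cost nothing to first order on clean spherical data. In this range, *every* subset of $(1-\epsilon)n$ points has a larger covariance norm than the full sample.

### 1.1 The limiting problem

Let $s$ have the semicircle law on $[-2,2]$ and let $g\sim N(0,1)$. For $r\ge1$ and $1\le t\le\sqrt L$, define
$$\varphi(r)=\max\{\mathbb E[su]:u\ge0,\ \mathbb Eu=1,\ \mathbb Eu^2\le r^2\},$$
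$$\chi(t)=\max\{\mathbb E[gW]:0\le W\le L,\ \mathbb EW=1,\ \mathbb EW^2\le t^2\}.$$
The maxima are over functions $u$ of $s$ and $W$ of $g$. Allowing extra randomness does not increase them, by conditional Jensen. Let $W_t$ attain $\chi(t)$, and set
$$\psi_b(t)=\sup_{r\ge1}\{t\varphi(r)-br\chi(t)\},\qquad \Psi(b)=\min_t\psi_b(t),\qquad t_b=\arg\min_t\psi_b(t). \tag{2}$$

The variable $t$ stands for $\sqrt n\|q\|$, so $n/t^2$ is the effective sample size. Uneven weights widen the spectrum of $\Sigma_q$ to half-width $2t\sqrt{d/n}$. They can also shift it down by order $d^{-1/2}$, by favoring short vectors. These two effects balance at $n\asymp d^2$.

### 1.2 Techniques and earlier work

The scale $d^2$ also governs random ellipsoid fitting. Bandeira and Maillard (2025) compared quadratic measurements with Gaussian ones over matrices of bounded operator norm. Misiakiewicz and Wen (2026), Koehler and Sohn (2026), and de la Cerda et al. (2026) obtained the exact fitting threshold. We borrow the Gaussian comparison viewpoint from this literature. Ellipsoid fitting is a convex problem, whereas we must also locate the weights and the mean at every stationary point of a non-convex one.

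Our proof has three parts.

- We compare (1) with the auxiliary process of Gordon (1985), in both directions as in Thrampoulidis, Oymak and Hassibi (2015). The interpolation follows Chatterjee (2005), Nourdin, Peccati and Viens (2014), and Peccati and Turchi (2021). One uniform estimate gives a polynomial error at every ratio $n/d^2$.
- We show that a nearly optimal dual matrix has no large eigenvalue. Misiakiewicz and Wen handle large eigenvalues by conditioning on their eigenspace. We rule them out using rotation invariance.
- We control the estimation error, which is much smaller than the accuracy of the comparison, by reflecting the data about the estimate.

### 1.3 Notation and discussion of the model

The $X_i$ are independent $N(0,I_d)$ vectors, forming the rows of $X$. Since (1) is translation and scale equivariant, this covers an unknown mean and an unknown scalar variance. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Constants $c,C>0$ may depend on $\epsilon$, and "w.h.p." means with probability tending to one.

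We write $w=nq$ and $\mathcal W=n\Delta_{n,\epsilon}$. On $\mathbb R^n$ we use $\langle w,w'\rangle=\frac1n\sum_iw_iw_i'$ and $|w|^2=\langle w,w\rangle$, so $1\le|w|\le\sqrt L$ on $\mathcal W$. Products of weight vectors are coordinatewise. For $d\times d$ matrices, $\tau=\frac1d\operatorname{tr}$, and $|U|^2=\tau(U^2)$ when $U$ is symmetric. Put
$$\delta=d^{-1/2}+\sqrt{d/n},\qquad \eta=\delta^{1/70},\qquad \mathcal E(q)=\sqrt{n/d}\,(\|\Sigma_q\|-1).$$
Note that $\sqrt{n/d}\,\delta\le1+b$. Except in Theorem 2.2, we assume $\delta\to0$.

A *near-minimizer* is a $q\in\Delta_{n,\epsilon}$ with $\mathcal E(q)\le\min\mathcal E+o(1+b)$, for any prescribed error sequence. The standard facts (F1)–(F5) are stated in Appendix A.

## 2 The optimal weights: a limit theory

In this section we determine the value of (1) and describe all its near-minimizers.

**Theorem 2.1 (Value and weights).** *Suppose $d\to\infty$ and $n/d\to\infty$. The following hold w.h.p.*

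*(a) Every $q\in\Delta_{n,\epsilon}$ satisfies $\mathcal E(q)\ge\psi_b(\sqrt n\|q\|)-(1+b)\eta$.*

*(b) $|\min_q\mathcal E(q)-\Psi(b)|\le(1+b)\eta$.*

*(c) Every near-minimizer has $\sqrt n\|q\|=t_b+o(1)$, and the empirical law of its weights $nq_i$ is within $o(1)$ of the law of $W_{t_b}$ in 2-Wasserstein distance. Any two near-minimizers are within $o(1)$ in total variation.*

We need some properties of (2), whose proofs are deferred to Appendix C.1.

**Lemma 2.1.** *The minimizer $t_b$ is unique and lies in $(1,\sqrt L)$. Moreover:*

*(a) $2-\varphi(r)\asymp r^{-4/3}$.*

*(b) $\psi_b(t)\ge\Psi(b)+c(1+b)(t-t_b)^6$ for all $b>0$ and all $t$.*

*(c) For $b\le1$, $2-\Psi(b)\asymp t_b-1\asymp b^{4/5}$. As $b\to\infty$, $t_b\to\sqrt L$ and $\Psi(b)/b\to-\chi(\sqrt L)$.*

*(d) The function $\chi$ is continuous and $W_t$ is unique. For $1<t<\sqrt L$, $W_t$ is an increasing affine function of $g$ clipped to $[0,L]$. If functions $W$ of $g$ with $0\le W\le L$ and $\mathbb EW=1$ satisfy $\mathbb EW^2\to t^2$ and $\mathbb E[gW]\to\chi(t)$, then $W\to W_t$ in $L^2$.*

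### 2.1 Comparison with a Gaussian process

Let $A_i=X_iX_i^\top-I$, and define
$$m(w)=\frac1n\sum_iw_iX_i,\qquad M(w)=\frac1n\sum_iw_iA_i,\qquad Z(w,U)=\sqrt{n/d}\;\tau(UM(w)).$$
Let $\mathcal U=\{U\succeq0:\tau(U)=1\}$. With $R=\delta^{-1/20}$ and $K=\delta^{-2/3}$, define the set of *flat* matrices and the corresponding convex objective:
$$T=\{U\in\mathcal U:|U|\le R,\ \|U\|\le K\},\qquad J(w)=\max_{U\in T}Z(w,U).$$
Flat matrices are insensitive to rank-one terms:
$$\sqrt{n/d}\;|\tau(Uxy^\top)|\le b\delta^{1/3}\|x\|\|y\|\qquad(U\in T). \tag{3}$$
We have $\Sigma_q=I+M(w)-m(w)m(w)^\top$. Also $\|X\|\le3\sqrt n$ w.h.p., and then $\|m(w)\|\le3|w|$. On this event,
$$J(w)-Cb\delta^{1/3}\le\mathcal E(q)\le\max_{U\in\mathcal U}Z(w,U). \tag{4}$$

**Lemma 2.2.** *(a) The variable $\Lambda=\sup_{\|w\|_\infty\le1}|M(w)|$ satisfies $\mathbb E\Lambda\le C\delta$.*

*(b) Let $f$ be obtained from $Z(w,U)$ plus a bounded deterministic function of $(w,U)$ by taking infima and suprema over fixed subsets of $\mathcal W$ and $\{|U|\le R\}$. Then $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,R/d$ for $2\le p\le d$.*

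*Proof.* (a) By duality, $\sqrt d\,\Lambda=\sup_{\|B\|_F\le1}\frac1n\sum_i|\operatorname{tr}(BA_i)|$. We have $\mathbb E|\operatorname{tr}(BA_i)|\le\sqrt2$ and $\mathbb E\|A_i\|_F^2=d(d+1)$. So (F3) gives $\sqrt d\,\mathbb E\Lambda\le\sqrt2+4\sqrt{d(d+1)/n}$.

(b) Since $\nabla_{X_i}Z=2w_iUX_i/(d\sqrt{nd})$, we have $\|\nabla f\|\le2LR\|X\|/(d\sqrt n)$ almost everywhere. Apply (F1) and (F2). ∎

Let $G$ be a GOE matrix with off-diagonal variance $1/d$, and let $z\sim N(0,I_n)$. Take $G,z,X$ independent, and put
$$Y(w,U)=|w|\,\tau(UG)-b\,|U|\,\langle w,z\rangle.$$

**Lemma 2.3 (Comparison).** *For every bounded deterministic $h:\mathcal W\to\mathbb R$,*
$$\mathbb E\inf_{w}\max_{U\in T}\{Z-h(w)\}\ge\mathbb E\inf_w\max_{U\in T}\{Y-h(w)\}-C(1+b)\delta^{1/8},$$
$$\mathbb E\max_{U\in T}\min_wZ\le\mathbb E\max_{U\in T}\min_wY+C(1+b)\delta^{1/8}.$$

*Proof.* We first discretize. Partition $\mathcal W$ into at most $(C/\delta)^n$ cells of $\ell_\infty$-diameter at most $\delta$. Keep one point per cell, and replace $h$ there by its supremum over the cell. Replace $T$ by a $\delta$-net in $|\cdot|$. The number $N$ of remaining pairs $a=(w,U)$ satisfies
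$$\log N\le C(n+d^2)\log(1/\delta)\le C(1+b)^2d^2\log(1/\delta).$$
Also replace $Z$ by $Z'=Z+\frac{\sqrt2}{d}|w||U|\gamma$, where $\gamma$ is an independent standard Gaussian. By Lemma 2.2(a) and $\mathbb E|G|+\mathbb E|z|\le C$, these changes alter each expectation by at most $C(1+b)R\delta$.

For a standard Gaussian vector $x$, integration by parts gives $\mathbb E[(x^\top Ux-\operatorname{tr}U)f(x)]=\mathbb E[(Ux)^\top\nabla f(x)]$. Hence $\mathbb E[Z_a'f(Z')]=\sum_{a'}\mathbb E[\Gamma_{aa'}\partial_{a'}f(Z')]$, where
$$\Gamma_{aa'}=\frac{2}{nd^3}\sum_iw_iw_i'X_i^\top UU'X_i+\frac2{d^2}|w||w'||U||U'|.$$
The covariance of $Y$ is $\mathbb E[Y_aY_{a'}]=\frac2{d^2}\big(|w||w'|\tau(UU')+|U||U'|\langle w,w'\rangle\big)$. Therefore
$$\frac{d^2}2\big(\Gamma_{aa'}-\mathbb E[Y_aY_{a'}]\big)=\big(|w||w'|-\langle w,w'\rangle\big)\big(|U||U'|-\tau(UU')\big)+\tau\big(UU'M(ww')\big). \tag{5}$$
The first term is nonnegative, and vanishes if $w=w'$ or $U=U'$. The second is at most $L^2KR\Lambda$ in absolute value, simultaneously for all $a,a'$.

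For $\beta>0$, the function
$$F(x)=-\frac1\beta\log\sum_w\Big(\sum_Ue^{\beta x_{w,U}}\Big)^{-1}$$
is within $\beta^{-1}\log N$ of $\min_w\max_Ux_{w,U}$. Define probability vectors $p_{U|w}\propto e^{\beta x_{w,U}}$ and $\pi_w\propto(\sum_Ue^{\beta x_{w,U}})^{-1}$, and let $P_a=\pi_wp_{U|w}$. Then
$$\partial_{aa'}F=\beta\big(P_aP_{a'}-2\cdot\mathbf 1_{w=w'}\,\pi_wp_{U|w}p_{U'|w}+\mathbf 1_{a=a'}P_a\big).$$
These entries are nonnegative when $w\ne w'$, and their absolute values sum to at most $4\beta$. By (5), for $0<\theta<1$,
$$\frac{\partial}{\partial\theta}\mathbb EF\big(\sqrt\theta Z'+\sqrt{1-\theta}\,Y-h\big)=\frac12\sum_{a,a'}\mathbb E\Big[\partial_{aa'}F\cdot\big(\Gamma_{aa'}-\mathbb E[Y_aY_{a'}]\big)\Big]\ge-\frac{C\beta KR\delta}{d^2}.$$
Integrate over $\theta$ and optimize $\beta$. The total loss is at most $C(1+b)\sqrt{KR\delta\log(1/\delta)}$. Since $KR\delta=\delta^{17/60}$, this proves the first inequality.

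For the second, apply the same argument to $-Z$ and $-Y$ with the roles of $w$ and $U$ exchanged. Identity (5) is unchanged. ∎

We next evaluate the Gaussian side. For $w\in\mathcal W$, let $\tilde w$ be the nondecreasing function of $g$ whose law is the empirical law of $w$. Put $e(w)=\mathbb E[g\tilde w]$, so that $0\le e(w)\le\chi(|w|)$.

**Lemma 2.4.** *W.h.p., $\max_{U\in T}\min_wZ\le\Psi(b)+C(1+b)\delta^{1/8}$, and every $w\in\mathcal W$ satisfies*
$$J(w)\ge\psi_b(|w|)+b\big(\chi(|w|)-e(w)\big)-C(1+b)\delta^{1/15}. \tag{6}$$

*Proof.* Condition on $G$ and $z$. Optimally couple $s$ with the eigenvalue $\lambda_j(G)$ at a uniform index $j$, and $g$ with $z_i$ at a uniform index $i$. Let $\omega$ be the sum of the two 2-Wasserstein distances. By (F4), $\mathbb E\omega\le C\delta^{1/2}$.

*Upper bound.* The diagonal of any $U\in T$ in the eigenbasis of $G$ is nonnegative, with mean $1$ and mean square at most $|U|^2$. Thus $\tau(UG)\le\varphi(|U|)+R\omega$. The vector $w_i=\mathbb E[W_{t_b}\mid i]$ lies in $\mathcal W$, with $|w|\le t_b$ and $\langle w,z\rangle\ge\chi(t_b)-\sqrt L\omega$. For this $w$ and all $U\in T$,
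$$Y(w,U)\le t_b\varphi(|U|)-b|U|\chi(t_b)+C(1+b)R\omega\le\Psi(b)+C(1+b)R\omega.$$

*Lower bound.* Let
$$h(w)=\sup_{r\ge1}\{|w|\varphi(r)-br\,e(w)\}\ \ge\ \psi_b(|w|)+b\big(\chi(|w|)-e(w)\big).$$
By Lemma 2.1(a), restricting to $r\le R$ lowers the supremum by at most $CR^{-4/3}=C\delta^{1/15}$.

Given $r\le R$, let $u$ attain $\varphi(r)$, and put $u'=\min(u,K/2)+\mathbb E(u-K/2)_+$. Then $0\le u'\le K$, $\mathbb Eu'=1$, $\operatorname{Var}u'\le\operatorname{Var}u$, and $\mathbb E|u-u'|\le4R^2/K$. Let $U$ be diagonal in the eigenbasis of $G$, with entries $\mathbb E[u'\mid j]$. Then $U\in T$, $|U|\le r$, and
$$\tau(UG)\ge\varphi(r)-8R^2/K-R\omega.$$
By the rearrangement inequality, $\langle w,z\rangle\le e(w)+\sqrt L\omega$ for every $w$. Hence
$$\inf_w\max_{U\in T}\{Y-h(w)\}\ge-C\delta^{1/15}-C(1+b)R\omega.$$

Lemma 2.3 transfers both bounds to $Z$ in expectation. Lemma 2.2(b) and Chebyshev's inequality make them hold w.h.p. ∎

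### 2.2 Flat dual matrices suffice

To use (4), we need the upper bound over all of $\mathcal U$.

**Lemma 2.5.** *W.h.p., $\min_w\max_{U\in\mathcal U}Z\le\Psi(b)+(1+b)\eta$.*

*Proof.* If $b\le\delta^{1/50}$, take $w=\mathbf 1$. By (F1), its value is at most $2+C\delta^{1/2}$ w.h.p. By Lemma 2.1(c), $\Psi(b)\ge2-C\delta^{2/125}$. This suffices because $2/125>1/70$.

Now assume $b>\delta^{1/50}$. Since $\delta=d^{-1/2}(1+\sqrt2/b)$, we have $\sqrt d\le3\delta^{-51/50}$. Put $\ell(U)=\min_wZ(w,U)$, a concave function. By the minimax theorem, we must bound $\max_{\mathcal U}\ell$.

*Step 1: the Frobenius norm.* Let $\zeta_j(U)=\tau(U(A_{2j-1}-A_{2j}))/\sqrt{nd}$ for $j\le n/2$, and let $a=\min(1,L-1)$. Giving the $j$th pair the weights $1\mp a\operatorname{sign}\zeta_j(U)$, and any unpaired point weight $1$, shows that
$$\ell(U)\le Z(\mathbf 1,U)-a\sum_j|\zeta_j(U)|.$$
The standard deviation of $\zeta_j(U)$ is $\sqrt2\,b|U|/n$, so $\sum_j\mathbb E|\zeta_j(U)|\ge cb|U|$ by (F3). The $\zeta_j$ are independent symmetric processes. Hence (F3) and (F1) give
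$$\mathbb E\sup_{\mathcal U}\Big|\sum_j\big(|\zeta_j|-\mathbb E|\zeta_j|\big)\Big|\le\frac4{\sqrt{nd}}\,\mathbb E\Big\|\sum_j(A_{2j-1}-A_{2j})\Big\|\le C.$$
Likewise $\mathbb E\sup_{\mathcal U}|Z(\mathbf 1,U)|\le C$. By Markov's inequality, w.h.p. $\ell(U)\le\delta^{-1/50}-cb|U|$ on all of $\mathcal U$.

By Lemma 2.2(a), w.h.p. $\ell(I)\ge-(1+b)\delta^{-1/50}$. So every maximizer of $\ell$ has $|U|\le C\delta^{-1/25}\le R$.

*Step 2: the operator norm.* Let $\lambda=\delta^{1/8}$. Let $\hat U$ be the unique maximizer of $\ell(U)-\lambda|U|^2$ on $\{U\in\mathcal U:|U|\le R\}$, and let $f$ be the maximum. Rotating the data conjugates $\hat U$, so $\mathbb E\hat U=I$.

For a unit vector $v$ and $\beta>0$, let $f_v$ be the maximum after $\beta v^\top Uv$ is added to the objective. Strong concavity gives $\ell(U)-\lambda|U|^2\le f-\lambda|U-\hat U|^2$. Also $v^\top(U-\hat U)v\le\sqrt d\,|U-\hat U|$. Therefore
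$$\beta v^\top\hat Uv\le f_v-f\le\beta v^\top\hat Uv+\frac{\beta^2d}{4\lambda}. \tag{7}$$

Let $v$ range over a $1/4$-net of the sphere of size at most $9^d$, so that $\|\hat U\|\le2\max_vv^\top\hat Uv$. Lemma 2.2(b) with $p=d$ gives $\mathbb E\max_v|f_v-\mathbb Ef_v|\le CR/\sqrt d$. Use the left side of (7) pointwise and the right side in expectation:
$$\frac\beta2\,\mathbb E\|\hat U\|\le\mathbb E\max_vf_v-\mathbb Ef\le\beta+\frac{\beta^2d}{4\lambda}+\frac{CR}{\sqrt d}.$$
With $\beta=\sqrt{\lambda R}\,d^{-3/4}$, we obtain $\mathbb E\|\hat U\|\le2+C\sqrt{R/\lambda}\,d^{1/4}\le C\delta^{-3/5}=o(K)$.

Thus $\hat U\in T$ w.h.p. By Step 1,
$$\max_{\mathcal U}\ell\le\ell(\hat U)+\lambda R^2\le\max_T\ell+\delta^{1/40}.$$
Lemma 2.4 completes the proof. ∎

### 2.3 Near-minimizers are nearly unique

**Lemma 2.6.** *Suppose (6) holds, $\eta\le x\le1$, and $J(w),J(w')\le\Psi(b)+(1+b)x$. Then $|w|=t_b+O(x^{1/6})$ and $|w-w'|\le Cx^{1/12}$.*

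*Proof.* The first claim follows from (6) and Lemma 2.1(b). It also applies to $w'$ and, since $J$ is convex, to $(w+w')/2$. The parallelogram law gives the second claim. ∎

*Proof of Theorem 2.1.* Parts (a) and (b) follow from (4), (6) and Lemma 2.5.

A near-minimizer has $J(w)\le\Psi(b)+o(1+b)$. So Lemma 2.6 gives the claims in (c) about the norm and total variation.

For the law of the weights, (6) gives $b(\chi(|w|)-e(w))=o(1+b)$. Pass to a subsequence on which $t_b\to t$ and $b$ converges in $[0,\infty]$. If the limit of $b$ is positive, then $e(w)\to\chi(t)$. If it is zero, then $t=1$ and $0\le e(w)\le\chi(|w|)\to0=\chi(1)$. In either case, Lemma 2.1(d) shows that $\tilde w$ and $W_{t_b}$ both converge to $W_t$ in $L^2$. ∎

### 2.4 Application to the feasibility problem

Zhu, Jiao and Steinhardt also pose (1) as the search for $q$ with $\|\Sigma_q\|\le\sigma'^2$. We can now say when $\sigma'^2$ may be taken equal to the population variance.

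**Corollary 2.1.** *Let $\theta_\epsilon=\max_t\chi(t)/t$ and $n_*=d^2/(4\theta_\epsilon^2)$. In the setting of Theorem 2.1, w.h.p. some $q\in\Delta_{n,\epsilon}$ has $\|\Sigma_q\|\le1$ if $\liminf n/n_*>1$, and none does if $\limsup n/n_*<1$.*

*Proof.* Since $\mathbb Es_+^2=1/2$, Cauchy–Schwarz gives $\varphi(r)\le r/\sqrt2$. Equality holds at the $r$ corresponding to $u\propto s_+$. Put $D=1/\sqrt2-b\theta_\epsilon=(1-\sqrt{n/n_*})/\sqrt2$.

If $D<0$, the $t$ attaining $\theta_\epsilon$ gives $\Psi(b)\le D$. If $D>0$, the $r$ attaining equality gives $\Psi(b)\ge D$. In both cases of the statement, $|D|/(1+b)$ stays bounded away from zero. Apply Theorem 2.1(b). ∎

As $\epsilon\to0$, we have $\theta_\epsilon\sim\chi(\sqrt L)\sim\epsilon\sqrt{2\log(1/\epsilon)}$. Hence $n_*\sim d^2/(8\epsilon^2\log(1/\epsilon))$.

### 2.5 The case of proportional sample size

When $n\asymp d$ the semicircle approximation fails, but uniform weights remain asymptotically optimal.

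**Theorem 2.2.** *Suppose $d\to\infty$ and $d/n\to y\in(0,\infty)$. W.h.p., uniformly over $q\in\Delta_{n,\epsilon}$,*
$$\|\Sigma_q\|\ge(1+\sqrt d\,\|q\|)^2-o(1).$$
*Consequently the value of (1) is $(1+\sqrt y)^2+o(1)$, and every near-minimizer has $n\|q\|^2\to1$ and $\|\mu_q-\bar X\|\to0$.*

The proof is in Appendix C.2. Since $\|\bar X\|^2\to y$ in probability, the efficiency is $1$.

## 3 From optimal weights to stationary points

We now consider
$$\min_{q\in\Delta_{n,\epsilon}}\ \|\Sigma_q\|+\rho\|q\|^2,\qquad n^{-k}\le\rho\le1, \tag{8}$$
where $k\ge1$ is fixed and arbitrary. Constants may depend on $k$. A point $q$ is *stationary* if some Clarke subgradient $\xi$ at $q$ satisfies $\xi^\top(p-q)\ge0$ for all $p\in\Delta_{n,\epsilon}$.

The added term changes this inequality by at most $2\rho L/n$. So for $\epsilon<1/3$, the worst-case guarantee for approximate stationary points (Zhu, Jiao and Steinhardt, 2020, Theorem 2.2) still applies.

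**Theorem 3.1 (Landscape and efficiency).** *There is an absolute constant $A$ such that the following holds for every fixed $\epsilon\in(0,1)$. Suppose $n\to\infty$ and $\min(d,n/d)\ge(\log n)^A$. Then w.h.p. every stationary point $q$ of (8) is a near-minimizer of (1), and*
$$\|\mu_q\|^2=\big(t_b^2+o(1)\big)\frac dn,\qquad\|\mu_q-\bar X\|^2=\big(t_b^2-1+o(1)\big)\frac dn.$$

Choose $A$ so that $\eta^{1/24}\log n\to0$, and put $\nu=\sqrt{d\log n/n}$. We work on the events of Section 2, (F1) and (F5). In particular, all weighted means lie in the ball $\mathcal B$ of radius $3\sqrt L$.

### 3.1 Reflection about the center

For $\mu\in\mathcal B$, write $y_i=X_i-\mu$, and define
$$S_\mu(w)=\frac1n\sum_iw_iy_iy_i^\top,\qquad J_\mu(w)=\sqrt{n/d}\,\max_{U\in T}\tau\big(U(S_\mu(w)-I)\big).$$
On $\mathcal W$ we have $J_0=J$ and
$$S_\mu(w)=S_0(w)-m(w)\mu^\top-\mu\,m(w)^\top+\mu\mu^\top. \tag{9}$$
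By (3), this gives
$$|J_\mu(w)-J(w)|\le b\delta^{1/3}\|\mu\|\big(\|\mu\|+2\|m(w)\|\big). \tag{10}$$

Consider the solutions of two strongly convex problems:
$$w^\mu=\arg\min_{w\in\mathcal W}\Big\{\|S_\mu(w)\|+\frac\rho n|w|^2\Big\},\qquad\bar w^\mu=\arg\min_{w\in\mathcal W}\big\{J_\mu(w)+(1+b)\eta|w|^2\big\}.$$
The first describes stationary points. The second is a proxy that depends only weakly on $\mu$. Neither changes when any data point is reflected about $\mu$.

**Lemma 3.1.** *If $q$ is stationary for (8) and $\mu=\mu_q$, then $nq=w^\mu$.*

*Proof.* We use Danskin's formula, as in Zhu, Jiao and Steinhardt (2020, Lemma 2.1). Up to a multiple of $\mathbf 1$, each subgradient of $\|\Sigma_q\|$ is $(y_i^\top Vy_i)_i$, where $V$ is a convex combination of projections onto top eigenvectors of $\Sigma_q=S_\mu(nq)$. This vector is also a subgradient at $q$ of the convex function $p\mapsto\lambda_{\max}(S_\mu(np))$. Stationarity is therefore the optimality condition for $w^\mu$. ∎

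**Lemma 3.2 (Reflection).** *W.h.p., for all $\mu\in\mathcal B$ and each $a\in\{w^\mu,\ \bar w^\mu,\ w^\mu-\bar w^\mu\}$,*
$$\Big\|\frac1n\sum_ia_iy_i\big(1+\tanh(\mu^\top y_i)\big)\Big\|\le C\nu\,\|S_\mu(a^2)\|^{1/2}+\frac1n. \tag{11}$$

*Proof.* Fix $\mu$ and condition on the matrices $y_iy_i^\top$. This determines $a$. The $y_i\sim N(-\mu,I)$ remain independent. Each is known up to sign and has conditional mean $-y_i\tanh(\mu^\top y_i)$, an expression that does not depend on the sign.

The sum in (11) is thus conditionally centered. By Hoeffding's inequality, its projection on any unit vector is sub-Gaussian with variance proxy at most $\|S_\mu(a^2)\|/n$. Take a union bound over a $1/2$-net of the sphere and an $n^{-k-20}$-net of $\mathcal B$. There are $e^{O(d\log n)}$ pairs. So w.h.p. (11) holds at all net points, without the term $1/n$.

On the event $\|X\|\le3\sqrt n$, (9) gives $\|S_\mu(w)-S_{\mu'}(w)\|\le C\|\mu-\mu'\|$ uniformly on $\mathcal W$. Strong convexity then yields
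$$|w^\mu-w^{\mu'}|^2+|\bar w^\mu-\bar w^{\mu'}|^2\le Cn^{k+1}\|\mu-\mu'\|.$$
Both sides of (11) are $Cn^2$-Lipschitz in $(a,\mu)$ on this event. Moving to the nearest net point therefore costs less than $1/n$. ∎

For each of the three choices of $a$, the right side of (11) is at most $C\nu$. Taking $\mu=0$ gives
$$\|m(w^0)\|+\|m(\bar w^0)\|\le C\nu. \tag{12}$$

### 3.2 Proof of Theorem 3.1

Let $q$ be stationary, and put $\mu=\mu_q$ and $w=nq=w^\mu$.

*Step 1: the center is small.* Since $\sum_iw_iy_i=0$, (11) gives
$$\Big\|\frac1n\sum_iw_iy_i\tanh(\mu^\top y_i)\Big\|\le C\nu.$$
If $\mu\ne0$, project on $v=\mu/\|\mu\|$. Every term becomes nonnegative. By (F5), at most $n/(2L)$ points satisfy $|v^\top y_i|\le1/(4L)$, so the others carry at least half the weight. The projection is therefore at least $\frac1{8L}\tanh\frac{\|\mu\|}{4L}\ge c\|\mu\|$. Hence $\|\mu\|\le C\nu$.

*Step 2: the value is nearly optimal.* By the definitions of $w^\mu$ and $w^0$, together with (9) and (12),
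$$\|\Sigma_q\|=\|S_\mu(w)\|\le\|S_\mu(w^0)\|+\frac Ln\le\min_{w'\in\mathcal W}\|S_0(w')\|+C\nu^2.$$
We have $\sqrt{n/d}\,\nu^2\le\delta\log n=o(\eta)$. So Lemma 2.5 gives $\mathcal E(q)\le\Psi(b)+2(1+b)\eta$, and $q$ is a near-minimizer.

By (4), $J(w)\le\Psi(b)+C(1+b)\eta$. The same bound holds for $J(\bar w^\mu)$ and $J(\bar w^0)$, by their definitions, (10) and Lemma 2.5. Lemma 2.6 now gives
$$|w-\bar w^\mu|\le C\eta^{1/12},\qquad|\bar w^0|=t_b+o(1). \tag{13}$$

*Step 3: passing to the proxy.* Let $a=w-\bar w^\mu$ and $x=\eta^{1/24}$. By (13), at most $Cx^2n$ coordinates have $|a_i|>x$. Apply (F1) to these coordinates and $\|X\|\le3\sqrt n$ to the rest. The matrix $Q=\frac1n\sum_i|a_i|y_iy_i^\top$ then satisfies
$$\|Q\|\le C\big(x+d/n+x^2\log(1/x)+\|\mu\|^2\big)\le Cx.$$
We have $S_\mu(a^2)\preceq LQ$. Cauchy–Schwarz also gives $\|\frac1n\sum_ia_iy_i\tanh(\mu^\top y_i)\|\le\|Q\|\|\mu\|$. Since $\frac1n\sum_ia_iy_i=\mu-m(\bar w^\mu)$, (11) yields
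$$\|\mu-m(\bar w^\mu)\|\le C\nu\sqrt x+\frac1n=o\big(\sqrt{d/n}\big). \tag{14}$$
In particular, $\|m(\bar w^\mu)\|\le C\nu$.

*Step 4: moving the center to zero.* Add the strong convexity inequalities for $\bar w^\mu$ and $\bar w^0$, and apply (10):
$$2(1+b)\eta\,|\bar w^\mu-\bar w^0|^2\le(J-J_\mu)(\bar w^\mu)+(J_\mu-J)(\bar w^0)\le Cb\delta^{1/3}\nu^2.$$
Since $\delta^{1/3}\eta^{-1}\log n\to0$, we get $|\bar w^\mu-\bar w^0|=o(\sqrt{d/n})$. The map $m$ is 3-Lipschitz. Together with (14), this gives
$$\|\mu_q-m(\bar w^0)\|=o\big(\sqrt{d/n}\big), \tag{15}$$
uniformly over stationary points.

*Step 5: the error.* Let $a$ be either $\bar w^0$ or $\bar w^0-\mathbf 1$. Then
$$\|m(a)\|^2=\frac1{n^2}\sum_ia_i^2\|X_i\|^2+\frac1{n^2}\sum_{i\ne j}a_ia_jX_i^\top X_j.$$
The first term is $(|a|^2+o(1))d/n$ w.h.p., because $|a_i|\le L$ and $\mathbb E\big|\|X_i\|^2/d-1\big|\le\sqrt{2/d}$.

Given the matrices $X_iX_i^\top$, the vector $a$ is fixed and the signs of the $X_i$ are independent and uniform. So the second term has second moment at most $2L^4d/n^2$, and is $o(d/n)$ w.h.p.

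Finally, $|\bar w^0-\mathbf 1|^2=|\bar w^0|^2-1$ and $m(\mathbf 1)=\bar X$. The theorem follows from (13) and (15). ∎

**Remark 3.1 (General covariance).** Suppose instead that $X_i\sim N(0,\Sigma)$ with $\Sigma\succ0$, and that $\rho\ge n^{-k}\|\Sigma\|$. After whitening, the fixed-center objective is $\|\Sigma^{1/2}S_\mu(w)\Sigma^{1/2}\|$. It is still convex and invariant under reflections. So Lemma 3.1, Lemma 3.2 for $a=w^\mu$, and Step 1 apply unchanged. W.h.p., every stationary point satisfies $\|\Sigma^{-1/2}\mu_q\|\le C\sqrt{d\log n/n}$, for any fixed budget $\epsilon<1$.

## 4 Conclusion

On clean spherical Gaussian data, the amount that the minimum covariance norm estimator trims is determined by $n/d^2$. Below the quadratic scale, uneven weights widen the spectrum more than they lower it, and the estimator agrees with the sample mean to first order. Above that scale it uses its full budget. Formula (2) gives the value, the weights and the error throughout.

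We have not proved Theorem 3.1 for $\rho=0$. The tie-breaking term serves only to make $w^\mu$ unique and quantitatively continuous in $\mu$. The exact constants for non-spherical covariance, and in the presence of outliers, also remain open.

## A Standard facts

**(F1)** For a standard Gaussian $n\times d$ matrix, $\mathbb P(\|X\|>\sqrt n+\sqrt d+x)\le e^{-x^2/2}$. If $n\ge d$, then $\mathbb E\|X^\top X-nI\|\le C\sqrt{nd}$ (see Vershynin, 2018). By a union bound, w.h.p. every submatrix of $j$ rows, for every $j\ge1$, has squared norm at most $C(d+j\log(en/j))$.

**(F2)** A locally Lipschitz function of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,(\mathbb E\|\nabla f\|^p)^{1/p}$ for $p\ge2$ (Pisier, 1986).

**(F3)** For independent processes $\zeta_j$ and independent uniform signs $\sigma_j$, symmetrization and contraction give
$$\mathbb E\sup\Big|\sum_j(|\zeta_j|-\mathbb E|\zeta_j|)\Big|\le4\,\mathbb E\sup\Big|\sum_j\sigma_j\zeta_j\Big|.$$
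A quadratic polynomial $\zeta$ in Gaussian variables satisfies $\mathbb E|\zeta|\ge c(\mathbb E\zeta^2)^{1/2}$ (Ledoux and Talagrand, 1991).

**(F4)** The expected squared 2-Wasserstein distance from the GOE spectral law to the semicircle law is $O(d^{-1/2})$. The corresponding quantity for the empirical law of $n$ standard Gaussians is $O(n^{-1/2})$. Much stronger bounds appear in Dallaporta (2012) and Bobkov and Ledoux (2019).

**(F5)** Slabs in $\mathbb R^d$ have VC dimension $O(d)$. Hence, if $n/d\to\infty$, w.h.p. their empirical and Gaussian measures differ uniformly by $o(1)$ (Vershynin, 2018).

## B Connections with classical estimators

Zhu, Jiao and Steinhardt point out the resemblance between (1) and the minimum covariance determinant estimator. The two treat their budgets very differently. Since $\log\det\Sigma_q$ is concave in $q$, the determinant is minimized at a vertex in every dimension. Its fixed-dimension limit theory is due to Butler, Davies and Jhun (1993). By Theorem 2.1, no vertex is even a near-minimizer of (1) when $d\ll n=O(d^2)$.

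Smooth S-estimators also become efficient as $d$ grows, but they lose their ability to reject outliers in the process (Rocke, 1996). The worst-case error bound for (1) does not depend on the dimension.

## C Proofs for Section 2

### C.1 Proof of Lemma 2.1

The maxima defining $\varphi$ and $\chi$ exist by weak compactness. Both functions are nonnegative and nondecreasing. Mixing feasible variables shows that they are concave.

*The function $\varphi$.* We have $p(x)=\mathbb P(s\ge2-x)\asymp x^{3/2}$ on $[0,4]$. If $p(x)=r^{-2}$, then $u=r^2\mathbf 1\{s\ge2-x\}$ gives $\varphi(r)\ge2-x$. If $p(x)=r^{-2}/4$, Cauchy–Schwarz gives $\mathbb E[u\mathbf 1\{s\ge2-x\}]\le1/2$ for every feasible $u$, so $\varphi(r)\le2-x/2$. This proves (a). Taking $u=1+as$ also shows that $\varphi(r)\ge\sqrt{r^2-1}$ near $r=1$.

*The function $\chi$.* We claim that
$$\chi(t)\asymp\sqrt{t-1},\qquad\chi(\sqrt L)-\chi(t)\asymp(\sqrt L-t)^2. \tag{16}$$
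For the first estimate, Cauchy–Schwarz gives $\chi(t)\le\sqrt{t^2-1}$. The matching lower bound comes from $W=1+a\operatorname{sign}g$ with $a=\min(\sqrt{t^2-1},1,L-1)$.

For the second, let $W_*=L\mathbf 1\{g\ge g_0\}$, where $\mathbb P(g\ge g_0)=1/L$. For feasible $W$, put $D=|W_*-W|\le L$. Since $g$ has bounded density,
$$\mathbb E[g(W_*-W)]=\mathbb E[|g-g_0|D]\ge c(\mathbb ED)^2.$$
Also $L-\mathbb EW^2=\mathbb E[W(L-W)]\le L\,\mathbb ED$. This gives the lower bound. For the upper bound, average $W_*$ over the event $\{|g-g_0|\le x\}$ for small $x$. This reduces its second moment by order $x$, and $\mathbb E[gW_*]$ by $O(x^2)$.

*Part (d).* By (16) and concavity, $\chi$ is continuous and strictly increasing. So every maximizer for $\chi(t)$ has $L^2$ norm exactly $t$. The maximizers form a convex set, so there is only one. For $1<t<\sqrt L$, Lagrange multipliers for the two moment constraints give the clipped affine form.

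For a sequence as in (d), every weak limit point is a maximizer and hence equals $W_t$. Weak convergence together with convergence of norms gives strong convergence.

*Convexity of $\psi_b$.* Take $t_1,t_2$ with midpoint $\bar t$, and put $a_j=\sqrt{t_j^2-1}$. The average of $W_{t_1}$ and $W_{t_2}$ has norm at most $t'=\sqrt{1+(a_1+a_2)^2/4}$. The function $\sqrt{1+a^2}$ is 1-Lipschitz, and strongly convex on bounded intervals. Thus $\bar t-t'\ge c(t_1-t_2)^2$. Concavity and (16) give
$$\chi(\bar t)-\frac{\chi(t_1)+\chi(t_2)}2\ge\chi(\bar t)-\chi(t')\ge\chi(\sqrt L)-\chi(\sqrt L-\bar t+t')\ge c(t_1-t_2)^4.$$
Since $r\ge1$ in (2), we get $\psi_b(\bar t)\le\frac12(\psi_b(t_1)+\psi_b(t_2))-cb(t_1-t_2)^4$. The function $\psi_b$ is lower semicontinuous, so it has a unique minimizer, and
$$\psi_b(t)-\Psi(b)\ge cb(t-t_b)^4. \tag{17}$$

*Parts (b) and (c).* For $b\le1$, part (a) and (16) give
$$\psi_b(t)=2t-\inf_{r\ge1}\{t(2-\varphi(r))+br\chi(t)\}=2t-\Theta\big(b^{4/7}(t-1)^{2/7}\big).$$
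It follows that $2-\Psi(b)\asymp t_b-1\asymp b^{4/5}$. It also follows that $\psi_b(t)-\Psi(b)\ge|t-t_b|$ whenever $|t-t_b|\ge Cb^{4/5}$. For all other $t$ we have $b\ge c|t-t_b|^{5/4}$, and (17) gives (b). For $b\ge1$, (17) gives (b) directly.

The limits as $b\to\infty$ follow from $-b\chi(t)\le\psi_b(t)\le2\sqrt L-b\chi(t)$.

*The minimizer is interior.* For $t$ slightly above $1$, $\psi_b(t)\le2t-b\chi(t)<2=\psi_b(1)$. So $t_b>1$.

For $t$ near $\sqrt L$, the supremum in (2) is attained at some $r\le C_b$. Since $\varphi$ has infinite slope at $1$, this $r$ satisfies $\varphi(r)\ge c_b>0$. Using the same $r$ at $\sqrt L$ gives
$$\psi_b(\sqrt L)-\psi_b(t)\ge c_b(\sqrt L-t)-C_b'(\sqrt L-t)^2.$$
This is positive for $t$ slightly below $\sqrt L$, so $t_b<\sqrt L$. ∎

### C.2 Proof of Theorem 2.2

Constants here may depend on $y$. Fix $x>0$ and an integer $k$, and let $S=\sum_iq_iX_iX_i^\top$.

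By Wick's formula, $\mathbb E\tau(S^k)$ is a polynomial in the power sums $p_j=\sum_iq_i^j$. Its coefficients are nonnegative and depend only on $d$ and $k$. Jensen's inequality gives $p_j\ge p_2^{j-1}\ge N^{1-j}$, where $N=\lceil1/p_2\rceil\in[n/L,n]$. Hence $\mathbb E\tau(S^k)$ is at least its value for uniform weights on $N$ points.

That value is the $k$th Marchenko–Pastur moment with ratio $d/N=d\|q\|^2+o(1)$, up to a uniform $o(1)$ error. By Dini's theorem, the $k$th roots of these moments converge to the upper spectral edge, uniformly for ratios in compact subsets of $(0,\infty)$. Fix $k$ large enough in terms of $x$. Then, for large $d$, the variable $f_q=\tau(S^k)^{1/(2k)}$ has $L^{2k}$ norm at least $1+\sqrt d\|q\|-x$.

The function $f_q$ is $d^{-1/(2k)}$ times the Schatten-$2k$ norm of $\operatorname{diag}(q)^{1/2}X$. So it is $d^{-1/(2k)}\sqrt{L/n}$-Lipschitz in $X$. Gaussian concentration gives, for large $d$,
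$$\mathbb P\big(f_q<1+\sqrt d\|q\|-2x\big)\le\exp(-cx^2nd^{1/k}).$$
This permits a union bound over an $x$-net of $\mathcal W$ in $\ell_\infty$, which has at most $(C/x)^n$ points.

W.h.p. $\|X\|^2\le Cn$. On this event $f_q^{2k}\le\lambda_2(S)^k+C^k/d$, where $\lambda_2$ is the second largest eigenvalue. Moving to a net point changes $\lambda_2(S)$ and $\sqrt d\|q\|$ by $O(x)$. Interlacing gives $\|\Sigma_q\|\ge\lambda_2(S)$. Since $x$ is arbitrary, the uniform lower bound follows.

By (F1), uniform weights have value at most $(1+\sqrt y)^2+o(1)$. Every near-minimizer therefore has $|w|\to1$. Finally, $\|\mu_q-\bar X\|\le C|w-\mathbf 1|=C\sqrt{|w|^2-1}\to0$. ∎
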